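\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\slope}{\mathfrak s}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\setlist[enumerate]{label=\textup{(\alph*)},leftmargin=2.8em}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{The Dimension Cost of Core Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how the dimension enters the cost of computing stationary
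points of Lipschitz functions when convex hulls of subgradients are not
allowed. A point is stationary of order $N$ when any $N$ directions are
controlled by a single nearby core subgradient. Order one is Goldstein
stationarity, and all orders together describe the limiting subdifferential.
The main theorem shows that, for every fixed order and accuracy, a stationary
point of an arbitrary Lipschitz function on $\R^d$ that is bounded below can be
found with a number of stochastic gradients polylogarithmic in $d$. Two lower
bounds, valid for every local oracle, show that this is the correct regime.
Goldstein's is the only rotation-invariant finite test that can be passed at
dimension-free cost, since every other one requires $\Omega(\log d)$ queries.
Moreover, the power of the logarithm must tend to infinity with the order.
\end{abstract}

\section{Introduction}

For a Lipschitz function on $\R^d$, the Fr\'echet, core, limiting, and Clarke
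subdifferentials form a chain
\begin{equation}\label{chain}
\widehat\partial f(x)\subset\eth f(x)\subset\partial_Lf(x)\subset\partial_Cf(x).
\end{equation}
The core $\eth f$ was introduced by Voisei \cite{V}, who proved that it lies in
the graph closure of every abstract subdifferential. He also observed that core
stationarity is strictly stronger than stationarity in the sense of Goldstein
\cite{G}, and suggested using the difference to detect points that are
stationary only through convexification. This raises an algorithmic question:
what does it cost to give up the convex hull?

The two ends of the problem are understood. A Goldstein stationary point, at
which some convex combination of subgradients from a $\delta$-ball has norm
below $\eps$, can be found with a number of queries independent of $d$
\cite{Z,DDLPY,TZS}. The rate $O(\delta^{-1}\eps^{-3})$ holds even for
stochastic gradients \cite{CMO}; see \cite{K1} for lower bounds and \cite{K2}
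for the necessity of randomization. On the other hand, Kornowski and Shamir
\cite{KS} proved that coming within $\delta$ of one small subgradient takes
exponentially many queries in $d$; see also \cite{KPS}. They point out that
Goldstein stationary points need not look stationary, and leave open whether
this notion is the most appropriate one. Recent refinements concern
second-order conditions for structured problems \cite{GS} and asymptotic
directional stationarity \cite{GH}.

The present paper works between these ends. A point $x$ is stationary of order
$N$ if, for any $v_1,\dots,v_N$ in the unit ball, one core subgradient $y^*$,
taken within distance $\delta$ of $x$, satisfies
\[
\ip{v_i}{y^*}>-\eps\qquad(i=1,\dots,N).
\]
Finite systems of such inequalities generate the weak-star topology. The
definition is therefore a uniform version of the weak-star graph closure used in
\cite{V}. The algorithm is not told the directions, and its output must work for
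all of them. The case $N=1$ is Goldstein stationarity, while $N=2$ already
rejects the maximum of $-|t|$.

Three results describe the dependence on $d$. Theorem~\ref{upper} reaches every
fixed order with $(\log d)^{O(N/\eps^2)}$ stochastic gradients, with no
regularity assumption and no function values. Theorem~\ref{ray} shows that any
test containing two different directions needs $\Omega(\log d)$ queries. Thus,
among these tests, convexification is exactly the price of a dimension-free
rate. Theorem~\ref{growth} shows that no fixed power of $\log d$ serves all
orders, even at a fixed accuracy.

The algorithm rests on a feature of the core: a small scale slope at one radius
can be passed to half that radius by moving the center. After $O(\log d)$
halvings inside a low-dimensional slice, a gradient reveals part of a descent
direction lying outside the slice.

Several tools are borrowed. The multidirectional mean value inequality is due to
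Clarke and Ledyaev \cite{CL}. Trapping stationary points by subdivision is known
in the smooth case \cite{BM}, and the random choices are made stable by the
exponential mechanism of \cite{MT}. Hiding a descent channel behind a
one-dimensional search is an idea of \cite{KS}. Random rotations and chains that
disclose one unknown per query are standard \cite{NY,CDHS}. The accumulation of
orthogonal increments in Section~\ref{sec:growth} is in the spirit of Nash
\cite{N}.

\section{Core stationarity and a polylogarithmic algorithm}

The norm is Euclidean, $B(x;r)$ and $\overline B(x;r)$ are the open and closed
balls, and $P_V$ is the orthogonal projection onto $V$. For $\eta\le1$, any
subset of an $m$-dimensional unit ball has an $\eta$-net of at most
$(3/\eta)^m$ of its points, one of which may be prescribed. For a Lipschitz
function $f$ and a subspace $V$, put
\[
\slope_Vf(y;r):=\frac1r\Bigl(f(y)-\min_{w\in V,\ \|w\|\le r}f(y+w)\Bigr),
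\qquad
\slope f(y):=\liminf_{r\downarrow0}\slope_{\R^d}f(y;r).
\]
The second quantity is the lower scale slope of \cite{V}, and
$y^*\in\eth f(y)$ if and only if $\slope(f-y^*)(y)=0$.

\begin{definition}[stationarity of order $N$]
Let $\delta>0$ and $0<\eps\le1$. A \emph{test} is a nonempty finite set
$\mathcal T\subset\overline B(0;1)$. The point $x$ \emph{passes} $\mathcal T$ if
there are $y\in B(x;\delta)$ and $y^*\in\eth f(y)$ with $\ip v{y^*}>-\eps$ for
all $v\in\mathcal T$. It is \emph{$(N,\delta,\eps)$-stationary} if it passes
every test with at most $N$ elements.
\end{definition}

By compactness of $\overline B(0;1)^N$, the nonstationary points form a closed
set.

\begin{lemma}[failure and descent]\label{descent}
Let $f$ be Lipschitz and let $\mathcal T$ be a test.
\begin{enumerate}
\item If $x$ fails $\mathcal T$ and $\overline B(y;t)\subset B(x;\delta)$, then
$f(y+tv)\le f(y)-\eps t$ for some $v\in\co\mathcal T$.
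\item If for each $y\in B(x;\delta)$ there is $v\in\mathcal T$ with
$f(y+tv)\le f(y)-\eps t$ for all small $t>0$, then $x$ fails $\mathcal T$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inequality of \cite{CL} states the following. If $Y$ is compact and convex
and $c<\min_Yf-f(y)$, then there are points $z$ arbitrarily close to
$\co(\{y\}\cup Y)$ and proximal subgradients $z^*$ of $f$ at $z$ with
$\ip{y'-y}{z^*}>c$ for all $y'\in Y$. Proximal subgradients are core
subgradients. Taking $Y=y+t\co\mathcal T$ and $c=-\eps t$ proves (a).

For (b), every $y^*\in\eth f(y)$ satisfies
$t\ip v{y^*}\le f(y+tv)-f(y)+o(t)$ along some sequence $t\downarrow0$. Hence
$\ip v{y^*}\le-\eps$.
\end{proof}

Let $\mathcal F(d,\Delta)$ be the class of $1$-Lipschitz functions on $\R^d$
with $f(0)-\inf f\le\Delta$. A \emph{stochastic gradient oracle} returns at $y$
a fresh random vector $G(y)$ such that $\E G(y)=\nabla f(y)$ and
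$\E\|G(y)\|^2\le1$ for almost every $y$. The exact gradient is an example.
Algorithms may be randomized.

\begin{theorem}\label{upper}
Let $N\ge1$, let $\eps,\beta\in(0,1)$, and put $m:=\lceil64N/\eps^2\rceil$.
There is $A=A(N,\eps,\beta)$ with the following property. For all $d\ge2$ and
$\Delta,\delta>0$, an algorithm using at most
\[
A\,\lceil\Delta/\delta\rceil\,(\log d)^{m+6}
\]
stochastic gradients of any $f\in\mathcal F(d,\Delta)$ returns an
$(N,\delta,\eps)$-stationary point with probability at least $1-\beta$.
\end{theorem}

In the rest of this section $f$ is $1$-Lipschitz.

\begin{lemma}[halving the scale]\label{halving}
Suppose $\slope_Vf(y;2r)\le\theta$. Let $W\ni0$ be an $\eta$-net of the unit
ball of $V$, and set
\[
E(w):=\frac{f(y+rw)-f(y)}r+\theta\,\mathbf 1_{\{w\ne0\}}.
\]
If $w\in W$ and $E(w)\le\min_WE+\eta$, then
$\slope_Vf(y+rw;r)\le\theta+2\eta$.
\end{lemma}

\begin{proof}
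If $w\ne0$, then $E(w)\le E(0)+\eta$ gives
$f(y+rw)\le f(y)-(\theta-\eta)r$. By hypothesis, $f\ge f(y)-2\theta r$ on the
$V$-disc of radius $r$ about $y+rw$, and the claim follows. If $w=0$, then
$f(y+rw')\ge f(y)-(\theta+\eta)r$ for all $w'\in W$. Passing from the net to the
disc costs at most $\eta r$.
\end{proof}

\begin{lemma}[differences from gradients]\label{differences}
Let $\gamma\in(0,1)$ and $\beta\in(0,1/2)$. The difference $f(y')-f(y)$ can be
estimated with mean absolute error at most $\gamma\|y'-y\|$ from
$O(\gamma^{-2})$ stochastic gradients. With $O(\gamma^{-2}\log\beta^{-1})$ of
them, the same error bound holds with probability at least $1-\beta$.
\end{lemma}

\begin{proof}
Assume $y'\ne y$. Take $s$ uniform in $[0,1]$ and $\zeta$ uniform in
$B(0;\gamma\|y'-y\|/4)$. The variable $\ip{y'-y}{G(y+\zeta+s(y'-y))}$ has mean
$\E[f(y'+\zeta)-f(y+\zeta)]$ and second moment at most $\|y'-y\|^2$. Average
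$\lceil4/\gamma^2\rceil$ copies. For the second assertion, use $\gamma/4$ and
take a median of independent averages.
\end{proof}

After rescaling both variables and values, assume that $\delta=4$. Put
$\alpha:=\eps/24$, and call a subspace $V$ \emph{flat at $x$} if
$\slope_Vf(x;1)\le\alpha$. Implied constants in the rest of this section depend
only on $N$ and $\eps$.

\begin{proposition}[learning a transversal direction]\label{sampler}
There is $p=p(N,\eps)>0$ and a procedure which, given $x$ and $V$ with
$\dim V\le m$, uses $O((\log d)^{m+6})$ queries and returns a vector $G$ with
the following property. If $V$ is flat at $x$ and $x$ fails
$\{v_1,\dots,v_N\}$, then
\[
\Prob\bigl(\nu(G)>\tfrac\eps8\|G\|\bigr)\ge p,
\qquad\text{where }\nu(g):=\max_i|\ip{P_{V^\perp}v_i}g|.
\]
\end{proposition}

\begin{proof}
Put
\[
J:=\lceil\log_2(4d/\alpha)\rceil,\quad r_j:=2^{-j},\quad r:=r_J,\quad
\eta:=\frac\alpha{2J},\quad\theta_j:=2\alpha+2j\eta,\quad M:=(3/\eta)^m,
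\]
\[
\kappa:=\frac{\log(2JM)}\eta,\quad t:=\frac r{8\kappa},\quad
\tau:=\frac{\eps t}{16},\quad M':=(3r/\tau)^m,\quad
\vartheta:=\frac\tau{\log M'}.
\]
Let $W\ni0$ be an $\eta$-net of the unit ball of $V$, and let $W'\ni0$ be a
$\tau$-net of its ball of radius $r$, with $|W|\le M$ and $|W'|\le M'$. Suppose
for now that differences of values of $f$ are known exactly. The procedure is as
follows.
\begin{itemize}
\item Draw $z\in\R^d$ with density proportional to $e^{-\|z\|/t}$, and set
$y_0:=x+z$.
\item For $j=1,\dots,J$, let $E_j$ be the function of Lemma~\ref{halving} for
$(y_{j-1},r_j,\theta_{j-1})$. Draw $w_j\in W$ with probability proportional to
$e^{-\kappa E_j(w_j)}$, and set $y_j:=y_{j-1}+r_jw_j$.
\item Write $F_y(w):=f(y+w)+\frac\eps4\|w\|$, and let $\pi_y$ be the probability
on $W'$ proportional to $e^{-F_y/\vartheta}$. Draw $w$ from $\pi_{y_J}$, set
$Y:=y_J+w$, and return $G(Y)$.
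\end{itemize}

\emph{Step 1: the point $y_J$ has small scale slope.}
Call $y$ \emph{good} if $\|y-x\|\le2$ and $\slope_Vf(y;r)\le3\alpha$. Since
$\E\|z\|=dt\le\alpha/4$, we have $\|z\|\le\alpha/2$ with probability at least
$1/2$. In that case flatness gives $\slope_Vf(y_0;1)\le\theta_0$. Given the
past, $w_j$ misses the minimum of $E_j$ by more than $\eta$ with probability at
most $Me^{-\kappa\eta}=1/(2J)$. Since $\theta_J=3\alpha$, Lemma~\ref{halving}
shows that $y_J$ is good with probability at least $1/4$.

\emph{Step 2: the law of $y_J$ is stable under small translations.}
Fix $w_1,\dots,w_J$. Each value of $E_j$ is $(2/r_j)$-Lipschitz in $z$. Hence
the logarithm of the joint density of $(z,w_1,\dots,w_J)$ is Lipschitz in $z$
with constant $1/t+\sum_j4\kappa/r_j\le2/t$. The density of $y_J$ is a sum of
translates of these joint densities. Thus, for every Borel function $a\ge0$,
\begin{equation}\label{shift}
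\E\,a(y_J+h)\le e^2\,\E\,a(y_J)\qquad(\|h\|\le t).
\end{equation}

\emph{Step 3: descent at a good point is transversal.}
Define the Lipschitz function
\[
\Psi(y):=-\vartheta\log\sum_{w\in W'}e^{-F_y(w)/\vartheta},
\qquad\text{so that}\quad\min_{W'}F_y-\tau\le\Psi(y)\le\min_{W'}F_y.
\]
Let $U$ be an $(\eps/16)$-net of $\co\{v_1,\dots,v_N\}$ with
$|U|\le(48/\eps)^N$, and write $b_u:=P_{V^\perp}u$.

Let $y$ be good, and let $w_*$ minimize $F_y$ on $W'$. Comparison with $w=0$
gives $\frac\eps4\|w_*\|\le3\alpha r$, that is, $\|w_*\|\le r/2$. By
Lemma~\ref{descent}(a), some $u\in U$ satisfies
\[
f(y+w_*+tu)\le f(y+w_*)-\eps t+\tau.
\]
Since $\|w_*+tP_Vu\|\le r$, there is $w'\in W'$ within $\tau$ of
$w_*+tP_Vu$. Then
$F_{y+tb_u}(w')\le F_y(w_*)-\frac34\eps t+3\tau$, and therefore
\begin{equation}\label{drop}
\Psi(y+tb_u)\le\Psi(y)-\tfrac34\eps t+4\tau=\Psi(y)-\tfrac12\eps t.
\end{equation}

\emph{Step 4: the sampled gradient detects this descent.}
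Let $\Omega$ be the set of points at which $\nabla f$ exists and
$\nu(\nabla f)>\eps/4$. Put $a(y):=\sum_w\pi_y(w)\mathbf 1_\Omega(y+w)$, so that
$\Prob(Y\in\Omega)=\E\,a(y_J)$. Almost everywhere,
\[
\nabla\Psi(y)=\sum_w\pi_y(w)\nabla f(y+w),
\qquad\text{hence}\qquad|\ip{b_u}{\nabla\Psi(y)}|\le\eps/4+a(y).
\]
By \eqref{drop} and Fubini's theorem, almost every good $y$ satisfies
\[
\sum_{u\in U}\int_0^1a(y+stb_u)\,ds\ge\eps/4.
\]
Take expectations at $y=y_J$. Step 1 and \eqref{shift} give
\begin{equation}\label{hit}
\Prob(Y\in\Omega)\ge\frac{\eps}{16e^2}\Bigl(\frac\eps{48}\Bigr)^N.
\end{equation}
For almost every $y\in\Omega$, the event
$H:=\{\nu(G(y))>\frac\eps8\|G(y)\|\}$ satisfies
\[
\eps/4<\E\,\nu(G(y))\le\eps/8+\E\bigl[\|G(y)\|\mathbf 1_H\bigr]
\le\eps/8+\Prob(H)^{1/2}.
\]
Thus $\Prob(H)\ge\eps^2/64$.

\emph{Step 5: removing function values.}
At each of the $J+1$ discrete choices, use Lemma~\ref{differences} to estimate
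all the exponents, namely $\kappa E_j(w)$ or $(F_y(w)-f(y))/\vartheta$. Require
all errors at that choice to be at most $1/(2J+2)$, except with probability
$1/(2J+2)$. Each transition probability is then at least
$(1-\frac1{2J+2})e^{-1/(J+1)}$ times its exact value. So \eqref{hit} loses at
most a factor $2e$, and the resulting $p$ depends only on $N$ and $\eps$.

Finally, $\kappa=O(J\log J)$ and $r/\vartheta=O(J\log^2J)$. Each estimate
therefore costs $O(J^5)$ queries, and there are at most $JM+M'=O(J^{m+1})$
estimates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
A \emph{phase} at $x$ starts from $V_0:=\{0\}$. For $0\le k<m$, it obtains
$G_k$ from Proposition~\ref{sampler} applied to $(x,V_k)$, and sets
$V_{k+1}:=V_k+\R G_k$.

Suppose that $x$ fails $\{v_1,\dots,v_N\}$. With probability at least $p^m$,
for every $k<m$ either $V_k$ is not flat or $G_k$ satisfies the inequality of
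the proposition. In the latter case
\[
\sum_i\|P_{V_{k+1}}v_i\|^2-\sum_i\|P_{V_k}v_i\|^2
=\sum_i\frac{\ip{P_{V_k^\perp}v_i}{G_k}^2}{\|P_{V_k^\perp}G_k\|^2}
>\frac{\eps^2}{64}.
\]
Since $\sum_i\|v_i\|^2\le N$, this cannot happen $m$ times. Subspaces of a flat
space are flat, so $V_m$ is not flat with probability at least $p^m$.

Put $c:=\alpha p^m/2$. To end the phase, take an $(\alpha/2)$-net of the unit
ball of $V_m$ containing $0$. Estimate $f(x+w)-f(x)$ on it with mean absolute
errors summing to at most $c\beta/4$, and move to the point $x^+$ with the least
estimate. The cost of this does not depend on $d$, and
\[
\E[f(x^+)\mid x]\le f(x)+c\beta/2-c\,\mathbf 1_{\{x\text{ is not stationary}\}}.
\]
In terms of the original parameters, the rescaled initial gap is at most
$4\Delta/\delta$. Run $T:=\lceil8\Delta/(c\beta\delta)\rceil$ phases from the
origin. Summing the last inequality shows that the expected number of phases
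starting at a nonstationary point is at most $\beta T$. Return the starting
point of a uniformly chosen phase.
\end{proof}

\section{Minimality of the Goldstein test}

The lower bounds hold for the \emph{local oracle}, which returns the germ of $f$
at the query point. A \emph{copy} in $\R^d$ of a test is its image under a
linear isometry into $\R^d$.

\begin{theorem}\label{ray}
Let $\mathcal T$ be a test in some Euclidean space. Consider the problem of
finding, for every $f\in\mathcal F(d,\Delta)$ and with probability at least
$1/2$, a point that passes all copies of $\mathcal T$.
\begin{enumerate}
\item If $\mathcal T$ lies on a ray from the origin, then a number of queries
independent of $d$ suffices.
\item Otherwise there is $\eps_0>0$ such that, for $\eps\le\eps_0$,
$\Delta\ge2\delta$, and all large $d$, more than $\frac1{60}\log d$ local
queries are necessary.
\end{enumerate}
\end{theorem}

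The next lemma converts a search at precision $d^{-1/3}$ into a stationarity
problem at fixed precision.

\begin{lemma}[hiding a direction]\label{hiding}
Fix $\Lambda\ge1\ge c>0$, let $d$ be large in terms of these, and let
$q\le d^{1/4}$. Suppose that random functions $h$ and $h_0\ge0$ on $\R^d$, a
random nonempty closed set $\Sigma$, a random vector $b$, and a random test
$\mathcal T$ satisfy the following.
\begin{enumerate}[label=\textup{(H\arabic*)}]
\item The functions $sh(y/s)$ and $sh_0(y/s)$ are $\Lambda$-Lipschitz in $y$ and
in $s>0$.
\item For each $y$, some $v\in\mathcal T$ satisfies $h(y+tv)\le h(y)-ct$ for all
small $t>0$.
\item One has $h(y)=h_0(y)$ whenever $|\ip by|<\dist(y,\Sigma)$. The vector $b$
is independent of $(h_0,\Sigma)$, and $\E\ip by^2\le\Lambda^2\|y\|^2/d$.
\item Any algorithm making $q+1$ local queries to $h_0$ queries a point within
$d^{-1/3}$ of $\Sigma$ with probability at most $1/4$.
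\end{enumerate}
Let $\eps\le c/(4\Lambda)$ and $\Delta\ge2\delta$. Then there is a random
$f\in\mathcal F(d,\Delta)$ on which the output of any algorithm with $q$ local
queries fails $\mathcal T$ with probability at least $2/3$.
\end{lemma}

\begin{proof}
Rescale so that $\delta=1$. Put $\kappa:=c/(2\Lambda)$,
$s(y):=1+\kappa\|y\|$, and
\[
f_0(y):=\frac{s(y)}{2\Lambda}\,h\Bigl(\frac y{s(y)}\Bigr),
\qquad f:=\max\{f_0,-1\}.
\]
By (H1), $f$ is $1$-Lipschitz and $|h(0)|\le\Lambda$, so
$f\in\mathcal F(d,2)$. By (H1) and (H2), at every point $f_0$ decreases along
some $v\in\mathcal T$ at rate at least
$(c-\Lambda\kappa)/(2\Lambda)\ge\eps$. By Lemma~\ref{descent}(b), every $x$ with
$f_0(x)\ge0$ fails $\mathcal T$.

A query to $f$ at $y$ is answered by a query to $h$ at $u=y/s(y)$, and
$\|u\|\le1/\kappa$. Count the output as one more query, and run the algorithm
with $h_0$ in place of $h$. The resulting points $u$ are independent of $b$. By
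Chebyshev's inequality, all of them satisfy $|\ip bu|\le d^{-1/3}$, except with
probability at most $(q+1)\Lambda^2\kappa^{-2}d^{-1/3}\le1/12$. By (H3) and
(H4), with probability at least $2/3$ they all lie in an open set on which
$h=h_0$. The runs on $h$ and $h_0$ then coincide, and the output $x$ has
$f_0(x)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ray}]
In case (a), every $(1,\delta,\eps)$-stationary point passes all copies. These
are the Goldstein stationary points by Proposition~\ref{compare} below, so
\cite{DDLPY,CMO} apply.

In case (b), it suffices to treat two nonzero vectors $v_1,v_2\in\R^2$ that are
not on a common ray. Choose the first axis near
$v_1/\|v_1\|-v_2/\|v_2\|$ and parallel to neither vector. Then
$v_i=(\alpha_i,\beta_i)$ with $\alpha_1>0>\alpha_2$ and $\beta_i\ne0$. Let $e$
be a uniform unit vector of $\R^d$ orthogonal to $e_1$. We use the random copy
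$\{\alpha_ie_1+\beta_ie\mid i=1,2\}$.

Independently of $e$, let $I_0:=[0,1]$, and let $I_{k+1}$ be the second or the
fourth closed fifth of $I_k$, according to a fair coin. Let $\sigma$ be the
common point of these intervals. Define $\varphi(t):=|2t-1|$ off $I_0$,
$\varphi:=5^{-k}$ at the ends of $I_k$, and $\varphi(\sigma):=0$, and
interpolate affinely on the components of $I_k\setminus I_{k+1}$. Then
$\psi(t):=\operatorname{sign}(t-\sigma)\varphi(t)$ is increasing, with slopes in
$[1,4]$. Put
\begin{align*}
h_1(y)&:=\max\{-\psi(y_1),\ 5(y_1-\sigma)-6\ip ey/\beta_1\},\\
h_2(y)&:=\max\{\psi(y_1),\ -5(y_1-\sigma)-6\ip ey/\beta_2\},
\end{align*}
and take
\[
h:=\min\{h_1,h_2\},\quad h_0(y):=\varphi(y_1),\quad
\Sigma:=\{y_1=\sigma\},\quad b:=6e/\min_i|\beta_i|.
\]

The quantities $\psi(t)-t\psi'(t)$ and $\varphi(t)-t\varphi'(t)$ are bounded by
$5$ in absolute value, so (H1) holds with $\Lambda$ depending only on $v_1,v_2$.
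The function $h_i$ decreases everywhere along $\alpha_ie_1+\beta_ie$ at rate at
least $|\alpha_i|$, which gives (H2). If $|\ip by|<y_1-\sigma$, then
$h_2(y)=\varphi(y_1)\le4(y_1-\sigma)<h_1(y)$. The other side is symmetric, so
(H3) holds after enlarging $\Lambda$.

For (H4), put $n:=\lfloor\frac14\log_5d\rfloor$. Answer a query $y$ by
disclosing $I_1,I_2,\dots$ up to the first interval that misses $y_1$. This
determines the germ of $h_0$. Given the past, each new interval contains $y_1$
with probability at most $1/2$, so a query discloses at most two new intervals
on average. Hence some query has $y_1\in I_n$ with probability at most
$2(q+1)/n$. This is at most $1/4$ when $q\le\frac1{60}\log d$ and $d$ is large.
Finally, $y_1\notin I_n$ implies $|y_1-\sigma|\ge5^{-n-1}>d^{-1/3}$.
\end{proof}

\section{Growth of the exponent}\label{sec:growth}

\begin{theorem}\label{growth}
For every integer $k\ge1$ there is $N$ with the following property. Let
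$\eps\le1/96$, let $\Delta\ge2\delta$, and let $d$ be large. Any algorithm that
finds an $(N,\delta,\eps)$-stationary point of every $f\in\mathcal F(d,\Delta)$
with probability at least $1/2$ needs more than $(\log d)^k$ local queries.
\end{theorem}

The construction has two parts. The first forces $n^k$ successive discoveries
within $O(n)$ dyadic scales, but its slope is only of order $1/n$ relative to
its Lipschitz constant. The second raises this ratio to an absolute constant
while adding just one dimension.

\begin{lemma}[nested chains]\label{lock}
For each $k\ge1$ there are $D_0\ge2$ and $C_1,s>0$ with the following property.
For $n\ge2$ and $Q:=n^k$, there are independent random variables
$\xi_1,\dots,\xi_Q$, closed sets $E_i\subset\R^{D_0}$ depending only on $\xi_i$,
and a function $\Gamma:\R^{D_0}\to[0,1]$ determined by $\xi_1,\dots,\xi_Q$, such
that:
\begin{enumerate}
\item $\Gamma$ is $C_1n$-Lipschitz, and $\slope(-\Gamma)\ge s$ wherever
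$\Gamma<1$;
\item $\Gamma\le1/2$ off $E_Q$;
\item off $E_i\cup\dots\cup E_Q$, the function $\Gamma$ agrees with a function
determined by $\xi_1,\dots,\xi_i$;
\item any fixed ball of radius $e^{-C_1n}$ meets $E_i$ with probability at most
$(4/n)^{2k+3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $l=0,\dots,k$ we construct such a system with $n^l$ variables, in dimension
$2^l(2k+3)$, and with the bound $\frac14+\frac l{4k}$ in (b).

For $l=0$, let $\xi$ be uniform in $[0,1]^{2k+3}$ and put
$r(x):=\dist(x,\xi+\mathbb Z^{2k+3})$. Take
\[
\Gamma:=\max\Bigl\{1-nr,\ \tfrac14\bigl(1-r/\sqrt{2k+3}\bigr)\Bigr\},
\qquad E:=\{r\le1/n\}.
\]
All four properties hold, with radius $1/n$ in (d).

For the inductive step, take $n$ independent copies $\Gamma^1,\dots,\Gamma^n$
and list their variables copy by copy. Put $K:=8k$. On the space of pairs
$x=(x^0,x^1)$, let $\Gamma_0:=1$,
$\Gamma_j(x):=\Gamma^j(K^{n-j}x^{j\bmod2})$, and
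\[
\Gamma:=\frac1{1+2/K}\,\max_{1\le j\le n}K^{j-n}
\min\{4\Gamma_{j-1}-2,\ \Gamma_j+2/K\}.
\]
Pull back the sets $E_i$ by the same maps. The term $j=1$ is positive, so
$0\le\Gamma\le1$. The Lipschitz constant grows by at most $4K$, and the radius
in (d) shrinks by at most $K^n$. The terms with $j<n$ are at most $2/K$, so the
bound in (b) grows by at most $2/K=1/(4k)$.

For (c), let $\xi_i$ belong to copy $j$, and let $x$ avoid $E_i$ and all later
sets. Then $\Gamma_{j'}(x)\le1/2$ for $j'\ge j$. All terms of index greater than
$j$ are thus nonpositive and may be deleted. Now apply (c) to copy $j$.

For the slope, let $\Gamma(x)<1$ and let $j$ attain the maximum. If the first
entry attains the inner minimum, then $\Gamma_{j-1}(x)<1$, because $2>1+2/K$. If
the second does, then $\Gamma_j(x)<1$. Otherwise either $j=n$ and
$\Gamma(x)=1$, or term $j+1$ is at least $2K^{j-n}$ and exceeds term $j$. The
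two entries depend on different blocks of variables, so those attaining the
minimum can be increased simultaneously. Moving each block by at most $t/2$
shows that the slope constant decreases by at most a factor $4$.
\end{proof}

\begin{proposition}[a hard search in fixed dimension]\label{search}
For each $k$ there are $D$ and $C$ such that, for all large $n$, there is a
random function on $\R^D$ of the form
\[
\varphi(y)=\min_{p\in P}\bigl(\chi(p)+4\|y-p\|\bigr),
\qquad P\subset\overline B(0;2)\text{ compact},\quad|\chi|\le1,
\]
and a nonempty finite random set $\Sigma\subset P$, such that:
\begin{enumerate}
\item for each $y\notin\Sigma$, some unit vector $v$ satisfies
$\varphi(y+tv)\le\varphi(y)-t$ for all small $t>0$;
\item any algorithm making $n^k$ local queries to $\varphi$ queries a point
within $e^{-Cn^3}$ of $\Sigma$ with probability at most $1/4$.
\end{enumerate}
\end{proposition}

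\begin{proof}
Implied constants depend only on $k$. With the notation of Lemma~\ref{lock}, put
$D:=D_0+1$ and
\[
\eta:=\frac s{3C_1n},\quad\mu:=\frac s{12},\quad
\lambda:=\frac{\mu e^{-C_1n}}{41},\quad a:=\frac{\eta^2\lambda}{200},\quad
\theta_j:=\eta\sqrt{j/2},\quad j_*:=\lceil2/\eta^2\rceil.
\]
The function $g(x):=\mu(1-\Gamma(x/\mu))/(C_1n)$ is $1$-Lipschitz, takes values
in $[0,\eta/4]$, and has $\slope g\ge3\eta$ wherever $g>0$. Write
$\bar\theta_j:=(\theta_j^2+\eta^2)^{1/2}$. For large $n$ and $j<j_*$,
\begin{equation}\label{gap}
\theta_{j+1}+\eta^2/6\le\bar\theta_j\le3/2,\qquad\theta_{j_*}\ge1.
\end{equation}

\emph{Step 1: a deterministic tree of segments.}
An oriented segment $S$ has a unit direction $e_S$ and an endpoint $z_S$. The
root, of generation $0$, is $\{0\}$ with an arbitrary direction. The leaves have
generation $j_*$. Let $\rho:=c_0a\eta^{4D}$, with $c_0>0$ small. \emph{Whenever
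a segment $S$ of generation $j$ and its children are discussed, lengths and
function values are measured in the unit $\rho^j$}, and $R:=\dist(\cdot,S)$.

Each nonleaf $S$ receives finitely many children, such that:
\begin{enumerate}[label=(C\arabic*)]
\item every child $S'$ has length $\lambda$, and $R(z_{S'})\le1$;
\item distinct children are more than $4\rho$ apart;
\item if $\|y-y'\|=\lambda$ and $R(y')\le1$, then some child starts within $a$
of $y$ and ends within $a$ of $y'$.
\end{enumerate}
To construct them, take the endpoints in a maximal $(a/4)$-separated subset of
$\{R\le1-a/4\}$, and the directions in a maximal $a/(4\lambda)$-separated subset
of the sphere, in all combinations. Translate the segments one at a time by
vectors of norm at most $a/4$. Properties (C1) and (C3) hold for any such
translations. Each segment has $O(\eta^{-4D})$ others within distance $\lambda$.
Since $D\ge3$, each earlier neighbor excludes only translations lying in a slab
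of width $8\rho$. For small $c_0$ these slabs do not cover
$\overline B(0;a/4)$, so (C2) can be achieved.

Let $T_S:=\{R\le2\}$ be the tube of $S$. The tubes of its children are disjoint
and lie in $\{R\le3/2\}$. Thus all tubes of one generation are disjoint.

\emph{Step 2: random heights.}
Give each nonleaf $S$, of generation $j$, an independent copy $g_S$ of $g$,
defined on $e_S^\perp$ and extended to be constant along $e_S$. Put
\[
\Phi_S(y):=\theta_j\ip{z_S-y}{e_S}
+\min\{g_S(y)+2\eta R(y),\ \eta/2+\eta R(y)\}.
\]
This function is $3$-Lipschitz. On $\{R\ge1/2\}$ the second entry attains the
minimum, so $\Phi_S$ is deterministic there. On $\{R<1/4\}$ only the first entry
attains it. We claim that
\begin{equation}\label{gain}
\slope\Phi_S(y)\ge\bar\theta_j
\quad\text{if }g_S(y)>0\text{ and either }j=0\text{ or }\ip{y-z_S}{e_S}<0.
\end{equation}
In the indicated half-space, $R$ does not increase along $e_S$. This fact is not
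needed when $j=0$, since $\theta_0=0$. Where the second branch is active, it is
differentiable and its gradient $-\theta_je_S+\eta\nabla R$ has norm at least
$\bar\theta_j$. The first branch decreases at rate at least $\theta_j$ along
$e_S$, and at rate at least $3\eta-2\eta$ under suitable moves orthogonal to
$e_S$. Combining the two moves in the ratio $\theta_j:\eta$ proves \eqref{gain}.

Let $P_S$ be the union of the leaves descending from $S$. For a leaf put
$P_S:=S$ and $\chi_S(p):=\theta_{j_*}\|p-z_S\|$. For a nonleaf put
\[
\chi_S(p):=\Phi_S(z_{S'})+\chi_{S'}(p)
\qquad(p\in P_{S'},\ S'\text{ a child of }S).
\]
Let $\varphi_S(y):=\min_{p\in P_S}(\chi_S(p)+4\|y-p\|)$. The objects
$P,\chi,\varphi$ are those of the root. Induction from the leaves gives
\begin{equation}\label{height}
\bigl|\chi_S(p)-\theta_j\ip{z_S-p}{e_S}\bigr|\le1\quad(p\in P_S),
\qquad\dist(y,P_S)\le1\quad(y\in S).
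\end{equation}
Indeed, for a child $S'$ these bounds equal $\rho$ in the units of $S$. Hence
\begin{equation}\label{child}
\|p-z_{S'}\|\le2\lambda,\qquad|\chi_{S'}(p)|\le4\lambda\qquad(p\in P_{S'}).
\end{equation}
The two left-hand sides in \eqref{height} are therefore at most
$2\eta+7\lambda$ and $a+2\lambda$.

Let $\Sigma$ consist of the endpoints $p$ of leaves for which
$\varphi(p)=\chi(p)$. Given $y\notin\Sigma$, choose $p$ attaining $\varphi(y)$.
If $p\ne y$, move toward $p$. If $p=y$, move forward along its leaf. This proves
(a). Since $\varphi$ attains its minimum, $\Sigma$ is nonempty.

\emph{Step 3: every $p\in\Sigma$ lies within $2\lambda$ of a zero of $g_S$, for
some nonleaf $S$ with $p\in P_S$.}
Suppose not. We show, going up the tree, that $\|p-z_S\|\le2$ for each segment
with $p\in P_S$, and obtain a contradiction at the root. The bound is trivial
for the leaf. Suppose it holds for a child $S'$ of $S$, where $S$ has generation
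$j$. In the units of $S$, this says that $\|p-z'\|\le2\rho$, where
$z':=z_{S'}$.

Assume first that $j=0$ or $\ip{z'-z_S}{e_S}<-\lambda$. Then \eqref{gain} holds
on $\overline B(z';\lambda)$. For $0<\theta<\bar\theta_j$, the minimum of
$\Phi_S+\theta\|\cdot-z'\|$ on this ball must lie on its boundary. Letting
$\theta\uparrow\bar\theta_j$ gives $y'$ with
\[
\|y'-z'\|=\lambda,\qquad\Phi_S(y')\le\Phi_S(z')-\bar\theta_j\lambda.
\]
Moreover, $R(y')\le1$. This is clear if $R(z')\le3/4$. Otherwise the second
branch applies on the whole ball, and
$\eta(R(y')-R(z'))\le(\theta_j-\bar\theta_j)\lambda<0$.

By (C3), a child $S''$ starts within $a$ of $z'$ and ends within $a$ of $y'$. By
\eqref{height}, some $p''\in P_{S''}$ lies within $\rho$ of its start, and
\[
\chi_{S''}(p'')\le\theta_{j+1}\lambda+3\rho,\qquad
\chi_{S'}(p)\ge-4\rho,\qquad\|p''-p\|\le a+3\rho.
\]
Using \eqref{gap} and $\rho\le a$, we get
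\[
\chi_S(p'')+4\|p''-p\|-\chi_S(p)\le-\eta^2\lambda/6+7a+19\rho<0.
\]
Since $\chi-\chi_S$ is constant on $P_S$, this contradicts
$\varphi(p)=\chi(p)$.

Hence $j\ge1$ and $\ip{z'-z_S}{e_S}\ge-\lambda$. With (C1), this gives
$\|p-z_S\|\le1+\lambda+2\rho\le2$. The induction therefore continues to $j=0$,
which has been shown to be impossible.

\emph{Step 4: a query inspects at most one copy of $g$ per generation.}
For a nonleaf $S$,
\[
\varphi_S(y)=\min_{S'}\bigl(\Phi_S(z_{S'})+\varphi_{S'}(y)\bigr),
\qquad\bigl|\varphi_{S'}(y)-4\|y-z_{S'}\|\bigr|\le12\lambda,
\]
by \eqref{child}. Suppose that $R(z_{S'})\le1/2$ and
$\|y-z_{S'}\|>40\lambda$. Move from $z_{S'}$ a distance $40\lambda$ toward $y$,
and take a child ending within $\lambda$ of the resulting point. Its term in the
minimum is smaller than that of $S'$ by at least
$(4\cdot39-3\cdot41-24)\lambda>0$.

The minimum may thus be restricted to children with $R(z_{S'})>1/2$, for which
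$\Phi_S(z_{S'})$ is deterministic, and children ending within $40\lambda$ of
$y$. By induction from the leaves, $\varphi_S$ is deterministic off $T_S$.
Since the tubes are closed and finite in number, the germ of $\varphi$ at $y$ is
determined by the restrictions of $g_S$ to $\overline B(y;41\lambda)$, for the
at most $j_*$ nonleaves with $y\in T_S$. Call each such restriction an
\emph{inspection}. It corresponds to a ball of radius $e^{-C_1n}$ for the
underlying copy of $\Gamma$.

\emph{Step 5: counting.}
Consider an algorithm with $Q=n^k$ queries. At the $i$th inspection of a copy,
disclose its variable $\xi_i$ and answer using the function in
Lemma~\ref{lock}(c). Call the inspection \emph{lucky} if its ball meets
$E_i\cup\dots\cup E_Q$. This simulation agrees with the true run up to the first
lucky inspection. In the simulation, each query is independent of the variables
not yet disclosed. By Lemma~\ref{lock}(d), a lucky inspection occurs with
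probability at most
\[
Qj_*\cdot Q(4/n)^{2k+3}=O(1/n).
\]
By Step 3, a query within absolute distance $\rho^{j_*}$ of $\Sigma$ causes an
inspection whose ball contains a zero of $g_S$. By Lemma~\ref{lock}(b), that
inspection is lucky. Finally, $\rho^{j_*}\ge e^{-Cn^3}$, because
$\log(1/\rho)=O(n)$ and $j_*=O(n^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{growth}]
Apply Proposition~\ref{search} with $3k+1$ in place of $k$ and with
$n:=\lfloor(\log d/(3C))^{1/3}\rfloor$. Write $y=(w,z)\in\R^D\times\R^{d-D}$,
and let $b$ be an independent uniform unit vector in the second factor. Put
\[
h_0(y):=\varphi(w)+1,\qquad
h(y):=h_0(y)+\min\{0,\ \dist(w,\Sigma)-|\ip by|\}.
\]
The form of $\varphi$ gives (H1) with $\Lambda=12$. Conditions (H3) and (H4)
hold for the set $\Sigma\times\R^{d-D}$ and $q=n^{3k+1}-1$.

If $|\ip by|\ge\dist(w,\Sigma)$, then $h$ decreases at unit rate along $b$ or
$-b$. Otherwise $w\notin\Sigma$ and $h=h_0$ near $y$, so
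Proposition~\ref{search}(a) applies. Let $\mathcal T$ be a $(1/12)$-net of the
unit sphere of $\R^D\oplus\R b$, with at most $N:=36^{D+1}$ elements. Since $h$
is $6$-Lipschitz, (H2) holds with $c=1/2$. For large $d$ we have
$(\log d)^k\le q\le d^{1/4}$, and Lemma~\ref{hiding} completes the proof.
\end{proof}

\section{Comparisons and applications}

\begin{proposition}\label{compare}
Let $f:\R^d\to\R$ be Lipschitz.
\begin{enumerate}
\item Passing a test is unchanged if $\eth$ is replaced by $\widehat\partial$ or
by $\partial_L$.
\item The point $x$ is $(1,\delta,\eps)$-stationary if and only if
$\dist(0,K)<\eps$, where $K:=\cl\co\bigcup_{y\in B(x;\delta)}\partial_Cf(y)$.
\item If $x$ is $(6^\ell,\delta,\eps)$-stationary and $\dim L\le\ell$, then
$\|P_Ly^*\|<2\eps$ for some $y\in B(x;\delta)$ and $y^*\in\eth f(y)$.
\item One has $0\in\partial_Lf(x)$ if and only if $x$ is
$(N,\delta,\eps)$-stationary for all $N,\delta,\eps$.
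\end{enumerate}
\end{proposition}

\begin{proof}
The conditions on $(y,y^*)$ are open, so (a) follows from \eqref{chain} and the
definition of $\partial_L$. For (b), use (a), the identity
$\partial_Cf=\co\partial_Lf$ \cite{RW}, and
$\dist(0,K)=\max_{\|v\|\le1}\min_{y^*\in K}\ip{-v}{y^*}$. For (c), test with a
$(1/2)$-net of the unit sphere of $L$. Part (d) follows from (a), from (c) with
$L=\R^d$, and from the closedness of the graph of $\partial_Lf$.
\end{proof}

By the same openness and the minimality theorem of \cite{V}, the output of
Theorem~\ref{upper} passes the corresponding tests for every abstract
subdifferential at once.

\begin{example}[a ridge in an unknown direction]
Let $f(y)=\psi(P_{e^\perp}y)-\frac12|\ip ey|$, where $\|e\|=1$ and $\psi$ is
$\frac12$-Lipschitz with a minimum at $0$. The origin is Goldstein stationary at
every radius. By Lemma~\ref{descent}(b), it fails $\{e,-e\}$ for
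$\eps\le1/2$. Theorem~\ref{upper} with $N=2$ therefore avoids points around
which the objective has this form on a $\delta$-ball, without knowing $e$.
\end{example}

Tian, Zhou, and So \cite{TZS} ask whether one can get near a small subgradient
for functions that are not weakly convex. The following black-box statement
covers compositions with an arbitrary Lipschitz outer function of a fixed number
of variables.

\begin{corollary}
Fix $\ell,\eps,\beta$. Let $f=\psi+h\circ c\in\mathcal F(d,\Delta)$, where
$h:\R^\ell\to\R$ is $1$-Lipschitz, and where $\psi$ and $c:\R^d\to\R^\ell$ have
$\Lambda$-Lipschitz derivatives. Let $\delta\le\eps/(2\Lambda)$. Then
$O(\lceil\Delta/\delta\rceil(\log d)^{O(1)})$ stochastic gradients of $f$
suffice to find, with probability at least $1-\beta$, a point within $\delta$ of
a point having a core subgradient of norm below $3\eps$. The decomposition of
$f$ need not be known.
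\end{corollary}

\begin{proof}
By the chain rule \cite{RW}, each core subgradient at $y$ has the form
$\nabla\psi(y)+c'(y)^*\xi$ with $\|\xi\|\le1$. For $y\in B(x;\delta)$ it lies
within $2\Lambda\delta\le\eps$ of the span of $\nabla\psi(x)$ and the range of
$c'(x)^*$. Apply Theorem~\ref{upper} with $N=6^{\ell+1}$, and then
Proposition~\ref{compare}(c).
\end{proof}

\section{Conclusion and further directions}

At a fixed small accuracy, the dimension enters nonsmooth stationarity in three
ways. Convexified stationarity has bounded cost. Every fixed order $N\ge2$ has
cost between $\log d$ and a power of $\log d$, and that power is unbounded in
$N$. Stationarity in norm has exponential cost \cite{KS}. The exponential
obstruction thus comes from asking for smallness in norm, and giving up the
convex hull at a fixed order costs only powers of a logarithm.

The results identify the polylogarithmic regime but not its exact exponent, and
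the constants in Theorem~\ref{upper} are far from practical. It remains open
whether $O(\log d)$ queries suffice at order two, and whether the exponent can be
made independent of $\eps$. It is also natural to ask which tests of unbounded
size, such as the signed vectors of an unknown orthonormal basis, can be passed
at polylogarithmic cost.

\begin{thebibliography}{99}\small
\bibitem{BM} S. Bubeck, D. Mikulincer, How to trap a gradient flow, COLT 2020.
\bibitem{CDHS} Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, Lower bounds for
finding stationary points I, \emph{Math. Program.} 184 (2020).
\bibitem{CL} F.H. Clarke, Yu.S. Ledyaev, Mean value inequalities in Hilbert
space, \emph{Trans. Amer. Math. Soc.} 344 (1994).
\bibitem{CMO} A. Cutkosky, H. Mehta, F. Orabona, Optimal stochastic non-smooth
non-convex optimization through online-to-non-convex conversion, ICML 2023.
\bibitem{DDLPY} D. Davis, D. Drusvyatskiy, Y.T. Lee, S. Padmanabhan, G. Ye, A
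gradient sampling method with complexity guarantees for Lipschitz functions in
high and low dimensions, NeurIPS 2022.
\bibitem{G} A.A. Goldstein, Optimization of Lipschitz continuous functions,
\emph{Math. Program.} 13 (1977).
\bibitem{GH} D. Greenstein, N. Hallak, Achieving directional-stationarity from a
single random direction step, arXiv:2605.22045.
\bibitem{GS} J. Guan, A.M.-C. So, On computing Goldstein approximate
second-order stationary points of structured nonsmooth nonconvex programs,
arXiv:2607.24122.
\bibitem{K1} G. Kornowski, The complexity of finding stationary points in
nonsmooth nonconvex optimization, arXiv:2609.17780.
\bibitem{K2} G. Kornowski, The exponential price of determinism in nonsmooth
nonconvex optimization, arXiv:2609.23837.
\bibitem{KPS} G. Kornowski, S. Padmanabhan, O. Shamir, On the hardness of
meaningful local guarantees in nonsmooth nonconvex optimization,
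arXiv:2409.10323.
\bibitem{KS} G. Kornowski, O. Shamir, Oracle complexity in nonsmooth nonconvex
optimization, \emph{J. Mach. Learn. Res.} 23 (2022).
\bibitem{MT} F. McSherry, K. Talwar, Mechanism design via differential privacy,
FOCS 2007.
\bibitem{N} J. Nash, $C^1$ isometric imbeddings, \emph{Ann. of Math.} 60 (1954).
\bibitem{NY} A.S. Nemirovski, D.B. Yudin, \emph{Problem Complexity and Method
Efficiency in Optimization}, Wiley, 1983.
\bibitem{RW} R.T. Rockafellar, R.J-B Wets, \emph{Variational Analysis},
Springer, 1998.
\bibitem{TZS} L. Tian, K. Zhou, A.M.-C. So, On the finite-time complexity and
practical computation of approximate stationarity concepts of Lipschitz
functions, ICML 2022.
\bibitem{V} M.D. Voisei, The minimal robust core of abstract subdifferentials,
arXiv:1910.05211.
\bibitem{Z} J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie, Complexity of
finding stationary points of nonconvex nonsmooth functions, ICML 2020.
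\end{thebibliography}
\end{document}
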